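\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathsf{T}}

\title{Moment constraints, free Stein kernels, and a sharp threshold for free sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when matching more semicircular moments forces a free sum with fixed weights to become semicircular in the free Wasserstein distance. Let $Y=\sum_{j=1}^NT_jX_j$, where the $X_j$ are free $n$-tuples and the real matrices $T_j$ satisfy $\sum_jT_jT_j^{\tr}=I_n$. Convergence in moments of the $X_j$ to a standard semicircular system $S$ implies $W_2(Y,S)\to0$ if and only if $\|T_j\|_{\HS}\le1$ for every $j$. For equal weights the condition is $N\ge n$. For scalar weights $a_j$ and $n\ge2$, if $n\max_ja_j^2<1$, the relative free Fisher information and entropy decay exponentially in the number of matching moments. No regularity and no uniform norm bound are needed. If $n\max_ja_j^2>1$, regular examples show that no number of matching moments makes them small. We also show that, for amenable tuples close enough to $S$ in moments, the squared free Stein discrepancy of order $k$ is at least $c_b\,b^k$, for any fixed $0<b<n-1$.
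\end{abstract}

\section{Introduction}

Voiculescu's non-microstates free entropy and free Fisher information \cite{V5} are defined through integration by parts, which makes them well suited to Stein's method. Fathi and Nelson \cite{FN} introduced free Stein kernels and deduced a rate in the multivariate entropic free central limit theorem (CLT). C\'ebron \cite{C} bounded the free Wasserstein distance $W_2$ by the Stein discrepancy, and C\'ebron, Fathi and Mai \cite{CFM} showed that every centered tuple has a kernel. In one variable, superconvergence \cite{BeV}, Edgeworth expansions \cite{CG} and stability estimates for free convolution \cite{BES} give much finer information.

\medskip
Following Fathi's classical work \cite{F}, Diez \cite{Di} introduced free Stein kernels of order $k$, in order to exploit the agreement of $k$ moments with those of a semicircular system $S$. For a sum $\sum_{j=1}^Na_jX_j$ of free copies of a regular $n$-tuple, his entropic rate is $(\sum_ja_j^{2k+2})^{1/k}$. This factor tends to $\max_ja_j^2$ as $k\to\infty$, and it equals $1/N$ for equal weights, whatever $k$ is. It is natural to ask whether the bound can be improved to one that tends to zero with $k$.

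Two kinds of results bear on this question. Gangbo, Jekel, Nam and Shlyakhtenko \cite[Proposition 1.7]{GJNS} showed that convergence in moments to a non-amenable embeddable law does not imply convergence in $W_2$. This gives a negative answer when $N=1$ and $n\ge2$. In the other direction, OpenAI \cite[Proposition 3.2]{OAI} and Jekel \cite[Proposition 3.6]{J} bound the Fisher information along the Ornstein--Uhlenbeck flow by a series of free cumulants. Their bound improves with the number of matching moments once the time is large compared with the growth of all the cumulants. These results leave open where the change of behaviour occurs.

\medskip
We locate it exactly, for arbitrary fixed matrix weights and for summands that need not be identically distributed. \emph{Convergence in moments of the summands to semicircular families forces convergence of the isotropic sum in $W_2$ if and only if no summand has limiting total variance greater than one} (Theorem \ref{main}). For scalar weights and $n\ge2$, put $\alpha=n\max_ja_j^2$. Corollary \ref{scalar} gives three regimes.
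\begin{enumerate}
\item If $\alpha>1$, the improvement is impossible. The entropy deficit can stay above a fixed constant for all $k$, even for tuples that have kernels up to order $k$ and uniformly bounded first and second-order conjugate variables.
\item If $\alpha<1$, the relative Fisher information and the entropy deficit are $O(\beta^k)$ as $k\to\infty$, for every $\beta>\sqrt\alpha$. The bound is uniform over all tuples with $k$ matching moments.
\item If $\alpha=1$, the Wasserstein distance still tends to zero. We do not decide the behaviour of the entropy in this case.
\end{enumerate}
In the usual CLT, the transition thus occurs when the number of summands equals the number of variables.

\medskip
The lower bound combines two classical tools: continuity for the minimal tensor norm against an amenable algebra \cite{Co,EL}, and a Haagerup-type inequality for Wick products, as in \cite{Bo}. The upper bound is the harder half, since finitely many moments give no control on norms or on high-order cumulants. We prove a system of estimates for the operators $(\tau\otimes\id)\partial_i$ by induction on the degree of the test polynomial. These operators were studied by Dabrowski \cite{Da2}. Our starting identity comes from Voiculescu's liberation derivation \cite{V6}, and its iteration is a polynomial substitute for subordination \cite{Bi,Vco}. In Section \ref{stein} we turn Diez's estimate along the Ornstein--Uhlenbeck flow into an identity, and deduce lower bounds for his discrepancies.

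\section{Definitions and notations}

A \emph{tuple} is an $n$-tuple of bounded self-adjoint elements of a von Neumann algebra with a faithful normal tracial state $\tau$. It is \emph{amenable} if it generates an amenable von Neumann algebra, as tuples of matrices do. Let $\PP=\mathbb C\langle t_1,\dots,t_n\rangle$ and $V=\frac12\sum_it_i^2$. Let $S=(s_1,\dots,s_n)$ be a standard semicircular system. We write $\sigma(f)=\tau(f(S))$ and $\|f\|_\sigma=\|f(S)\|_2$.

A tuple $X$ \emph{matches $k$ moments} if $\tau(f(X))=\sigma(f)$ whenever $\deg f\le k$. A sequence \emph{converges to $S$ in moments} if $\tau(f(X^{(m)}))\to\sigma(f)$ for all $f\in\PP$. No uniform norm bound is included in this definition.

\begin{definition}
Let $\Delta_K(X)$ be the smallest constant such that
\[
|\tau(f(X)g(X))-\sigma(fg)|\le\Delta_K(X)\,\|f\|_\sigma\|g\|_\sigma
\qquad(\deg f,\ \deg g\le K+1).
\]
\end{definition}
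This constant vanishes if $X$ matches $2K+2$ moments. For fixed $K$, it tends to zero along any sequence converging to $S$ in moments.

For a word $w=i_1\cdots i_k$ in $\{1,\dots,n\}$, let $w^*$ be the reversed word. The iterated difference quotient is defined on monomials by
\[
\partial_wp=\sum_{p=p_0t_{i_1}p_1\cdots t_{i_k}p_k}p_0\otimes\dots\otimes p_k .
\]
Put $\partial^kp=(\partial_wp)_{|w|=k}$, with $\partial^0p=p$. Then $\partial^kp(X)$ belongs to $\mathcal H_k=\bigoplus_{|w|=k}L^2(W^*(X))^{\otimes(k+1)}$. The Stein functionals of $X$ are
\[
\cS_{X,i}(p)=\tau(x_ip(X))-(\tau\otimes\tau)(\partial_ip(X)).
\]
The relative free Fisher information $\Phi^*(X|V)$ is the sum of their squared norms with respect to $\|p(X)\|_2$. It equals $\sum_i\|\xi_i-x_i\|_2^2$ if conjugate variables $\xi_i$ exist, and is infinite otherwise.

\begin{definition}[Diez \cite{Di}]
A free Stein kernel of order $k$ for $X$ is an element $A_k\in\mathcal H_k^n$ such that $\cS_{X,i}(p)=\langle\partial^kp(X),A_{k,i}\rangle$ for all $i$ and $p$. The discrepancy $\Sigma_k^*(X|V)$ is the infimum of $\|A_k\|_2$.
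\end{definition}

The distance $W_2$ of Biane and Voiculescu \cite{BV} is the infimum of $(\sum_i\|x_i-y_i\|_2^2)^{1/2}$ over tracial couplings. The relative entropy is $\chi^*(X|V)=\tau(V(X))-\chi^*(X)$. The free Talagrand inequality \cite[Theorem 26]{Da1} and the free logarithmic Sobolev inequality \cite{V5,FN} state that every tuple satisfies
\begin{equation}\label{chain}
W_2(X,S)^2\le2\big(\chi^*(X|V)-\chi^*(S|V)\big)\le\Phi^*(X|V).
\end{equation}

\begin{definition}
\emph{Weights} are real $n\times n$ matrices $T_1,\dots,T_N$ with $\sum_jT_jT_j^{\tr}=I_n$. An \emph{approximating sequence} consists, for each $m$, of free tuples $X_1^{(m)},\dots,X_N^{(m)}$, each converging to $S$ in moments as $m\to\infty$. We put $Y^{(m)}=\sum_jT_jX_j^{(m)}$.
\end{definition}
The limiting total variance of the $j$th summand is $\|T_j\|_{\HS}^2=\mathrm{Tr}(T_jT_j^{\tr})$. For a scalar weight $T_j=a_jI_n$ it is $na_j^2$.

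\section{Tchebychev polynomials and moment constraints}

Realize $s_i=\ell_i+\ell_i^*$ on the full Fock space $\mathcal F$ over $\mathbb C^n$, and put $\ell_w=\ell_{i_1}\cdots\ell_{i_k}$. Split a word into maximal runs, $w=i_1^{k_1}\cdots i_r^{k_r}$, and set $U_w=U_{k_1}(t_{i_1})\cdots U_{k_r}(t_{i_r})$, where $U_k$ is the monic Tchebychev polynomial of the second kind. The $U_w$ are orthonormal for $\sigma$, and $U_w^*=U_{w^*}$. We use the standard identities
\begin{gather}
U_{ui}U_{i'v}=U_{uii'v}+\mathbf 1_{i=i'}U_uU_v,\qquad
\partial_iU_w=\sum_{w=uiv}U_u\otimes U_v,\label{prod}\\
U_w(S)=\sum_{w=uv}\ell_u\ell_{v^*}^*.\label{wick}
\end{gather}
Given numbers $a_1,\dots,a_n\ge0$, write $a_w=a_{i_1}\cdots a_{i_k}$.

\begin{lemma}\label{haag}
If $\rho^2=\sum_ia_i^2$, then $\big\|\sum_{|w|=k}a_w^2U_w(S)^*U_w(S)\big\|\le(k+1)^2\rho^{2k}$. Consequently,
\[
\sum_{|w|=k}a_w^2\|fU_w\|_\sigma^2\le(k+1)^2\rho^{2k}\|f\|_\sigma^2\qquad(f\in\PP).
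\]
\end{lemma}
\begin{proof}
By \eqref{wick}, the column $(a_wU_w(S))_{|w|=k}$ is a sum of $k+1$ columns. In each of them, the entry indexed by $w$ has norm at most $a_w$. Each therefore has norm at most $(\sum_wa_w^2)^{1/2}=\rho^k$. Reversing words gives the same bound for $\sum_wa_w^2U_w(S)U_w(S)^*$, and the second claim follows.
\end{proof}

The next lemma supplies our examples.

\begin{lemma}\label{examples}
There are tuples $X^{(m)}$ in finite-dimensional algebras such that $X^{(m)}$ matches $m$ moments and $\|p(X^{(m)})\|\to\|p(S)\|$ for every $p\in\PP$.
\end{lemma}
\begin{proof}
By Haagerup and Thorbj\o rnsen \cite{HT}, there are tuples of matrices along which the trace and the norm of every polynomial converge to their values at $S$. We have to make the moments exact.

Enumerate the polynomials with coefficients in $\mathbb Q+i\mathbb Q$ as $p_1,p_2,\dots$, and fix $m$. Consider the tuples in finite-dimensional algebras with $\|p_r(X)\|<\|p_r(S)\|+1/m$ for $r\le m$. Let $\mathcal C$ be the set of their laws, restricted to degree at most $m$. Weighted direct sums show that $\mathcal C$ is convex.

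Suppose that the restriction of $\sigma$ is not in $\mathcal C$. Proper separation in finite dimension gives a self-adjoint $h$ of degree at most $m$ such that $\mu(h)\ge\sigma(h)$ for all $\mu\in\mathcal C$, with strict inequality for some $\mu$. Let $g$ be the cyclic gradient of $h$. For small real $\epsilon$, the theorem just quoted shows that the restricted law of $S+\epsilon g(S)$ lies in the closure of $\mathcal C$. Differentiating at $\epsilon=0$ gives $\sum_i\|g_i\|_\sigma^2=0$, so $g=0$. Then $\tau(h(\epsilon X))$ is independent of $\epsilon$ for every tuple $X$. Hence $\tau(h(X))=h(0)$ for all $X$, a contradiction.

Choose $X^{(m)}$ realizing $\sigma$ in $\mathcal C$. The constraints give $\limsup_m\|p(X^{(m)})\|\le\|p(S)\|$. Convergence in moments gives the reverse bound for the lower limit.
\end{proof}

These examples have higher-order kernels. The following is the Riesz representation argument of \cite{Di}, with the observation that the Poincar\'e inequality it needs always holds.

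\begin{lemma}\label{exist}
A tuple that matches $k$ moments has free Stein kernels of all orders up to $k$.
\end{lemma}
\begin{proof}
It suffices to treat order $k$. Voiculescu's Poincar\'e inequality \cite[Proposition 3.2]{CFM} states that $\|p(X)-\tau(p(X))\|_2^2\le C_X\|\partial^1p(X)\|_2^2$, with $C_X=4n\max_i\|x_i\|^2$. Variance is subadditive over the legs of a tensor product. Applying the inequality in each leg and using coassociativity gives
\[
\sum_{|w|=r}\|\partial_wp(X)-\tau^{\otimes(r+1)}(\partial_wp(X))\|_2^2\le(r+1)C_X\|\partial^{r+1}p(X)\|_2^2 .
\]
By triangularity, we may subtract a polynomial of degree less than $k$ from $p$ so that $\tau^{\otimes(|w|+1)}(\partial_wp(X))=0$ for all $|w|<k$. This changes neither $\partial^kp$ nor $\cS_{X,i}(p)$. Iterating the display then bounds $|\cS_{X,i}(p)|$ by a constant times $\|\partial^kp(X)\|_2$. The Riesz theorem provides the kernel.
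\end{proof}

\section{A lower bound for the free Wasserstein distance}

\begin{theorem}\label{lower}
Suppose that $\rho:=\|T_1\|_{\HS}>1$. There is $c=c(n,\rho)>0$ such that every approximating sequence in which the $X_1^{(m)}$ are amenable satisfies
\[
\liminf_{m\to\infty}W_2(Y^{(m)},S)\ge c.
\]
\end{theorem}
\begin{proof}
Write $X=X_1^{(m)}$, $Y=Y^{(m)}$ and $\omega_m=W_2(Y,S)$. After orthogonal changes of coordinates on $X$ and $Y$, we may assume $T_1=\mathrm{diag}(a_1,\dots,a_n)$ with $0\le a_i\le1$. Amalgamating a coupling over $W^*(Y)$, we obtain a tracial algebra $\cM$ containing $X$, $Y$ and a standard semicircular system $S'$ with $\|Y-S'\|_2\le\omega_m+1/m$. Fix $r\ge1$. We estimate in two ways the quantity
\[
\Xi_m=\sum_{|w|=r}a_w\,\tau\big(U_w(S')U_w(X)^*\big).
\]

\emph{First estimate.} By freeness, $(X,Y)$ converges in moments to a semicircular family with $\tau(x_iy_{i'})=a_i\mathbf 1_{i=i'}$. Thus $\tau(U_w(Y)U_w(X)^*)\to a_w$. By \eqref{prod},
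\[
U_w(Y)-U_w(S')=\sum_{w=uiv}U_u(Y)(y_i-s_i')U_v(S').
\]
Paired with $U_w(X)^*$, each term is at most $\|y_i-s'_i\|_2\|U_v(S)\|\,\|U_w(X)^*U_u(Y)\|_2$ in modulus. The last factor has a limit, which is at most $\|U_w(S)\|$. Therefore
\begin{equation}\label{first}
|\Xi_m-\rho^{2r}|\le C_{n,r}\,\omega_m+o(1).
\end{equation}

\emph{Second estimate.} Let $A=W^*(X)$. An amenable von Neumann algebra is semidiscrete: in any normal representation, multiplication with its commutant is continuous for the minimal tensor norm \cite{Co,EL}. Apply this to the right action of $A$ on $L^2(\cM)$. It follows that $p(S)\otimes b^{\op}\mapsto\tau(p(S')b)$ is a state on $C^*(S)\otimes_{\min}A^{\op}$. Extend it to a state $\phi$ on $B(\mathcal F)\otimes_{\min}A^{\op}$, with GNS vector $\zeta$.

Put $\bar U_w=U_w(X^{\op})=(U_w(X)^*)^{\op}$, and
\[
G_k=\sum_{|u|=k}a_u\,\ell_u\otimes\bar U_u,\qquad \Pi=\sum_ia_i^2\,\ell_i\ell_i^*\otimes1 .
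\]
Then $\|\Pi\|\le1$. By \eqref{wick} and the product formula in \eqref{prod},
\begin{equation}\label{split}
\Xi_m=\sum_{k=0}^r\phi(G_kG_{r-k}^*)-\sum_{k=1}^{r-1}\phi(G_{k-1}\Pi G_{r-k-1}^*).
\end{equation}
We have $G_k^*G_k=1\otimes h_k$, where $h_k=\sum_{|u|=k}a_u^2\bar U_u^*\bar U_u$. Let $e$ be the spectral projection of $h_k$ for $(4(k+1)^2\rho^{2k},\infty)$. The tuples $X^{\op}$ also converge to $S$ in moments. Lemma \ref{haag} and Markov's inequality for high powers of $h_k$ thus give $\tau(e)\to0$. Now $\|(1\otimes(1-e))G_k^*\|\le2(k+1)\rho^k$, while
\[
\|(1\otimes e)G_k^*\zeta\|\le\sum_{|u|=k}\tau(\bar U_ue\bar U_u^*)^{1/2}
\le\tau(e)^{1/4}\sum_{|u|=k}\|\bar U_u\|_4\longrightarrow0 .
\]
So $\limsup_m\|G_k^*\zeta\|\le2(k+1)\rho^k$. The Cauchy--Schwarz inequality in \eqref{split} gives
\[
\limsup_m|\Xi_m|\le8r(r+1)^2\rho^r .
\]
Since $\rho>1$, we can choose $r$ with $\rho^{2r}\ge8r(r+1)^2\rho^r+1$. Then \eqref{first} yields $\liminf_m\omega_m\ge1/C_{n,r}$.
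\end{proof}

\begin{remark}
The case $r=1$ gives an explicit bound. If all the $X_j$ are amenable, centered and isotropic, then $\langle S',T_jX_j\rangle=2\,\mathrm{Re}\,\phi(G_1)\le2\phi(G_1^*G_1)^{1/2}=2\|T_j\|_{\HS}$. For equal weights, this yields $W_2(Y,S)^2\ge2n-4\sqrt{nN}$. When $N\ll n$, no coupling is therefore much better than the free one, which costs $2n$.
\end{remark}

\section{An upper bound for the free Fisher information}

\begin{theorem}\label{upper}
Suppose that $\rho:=\max_j\|T_j\|_{\HS}<1$, and that there is $\kappa\in(0,1]$ with
\begin{equation}\label{pair}
T_jT_j^{\tr}+T_lT_l^{\tr}\le(1-\kappa)I_n\qquad(j\ne l).
\end{equation}
Let $\rho<\beta<1$. There are $C$ and $K_0$, depending only on the weights and $\beta$, with the following property. If $K\ge K_0$ and $X_1,\dots,X_N$ are free tuples with $\Delta_K(X_j)\le\beta^K$ for all $j$, then
\[
\Phi^*\Big(\sum_jT_jX_j\,\Big|\,V\Big)\le C\beta^{2K}.
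\]
\end{theorem}

For scalar weights and $n\ge2$, condition \eqref{pair} follows from $\rho<1$.

Fix $\gamma>1$ with $\gamma\rho<\beta$. In this section, $C$ and the constants in $O(\cdot)$ depend only on the weights, $\beta$ and $\gamma$. Norms of vectors are $L^2$ norms. Rotating $X_j$ does not change $\Delta_K(X_j)$. We may thus assume that $T_j=O_j\,\mathrm{diag}(a_{j,1},\dots,a_{j,n})$, with $O_j$ orthogonal and $a_{j,i}\ge0$.

\subsection{Operators on the free product}\label{ops}

Let $\cM$ be the free product of $\cM_0=W^*(S)$ and the $\cM_j=W^*(X_j)$. Fix $\epsilon>0$ and put
\[
Y=\epsilon S+\sum_{j=1}^NT_jX_j .
\]
The term $\epsilon S$ only ensures that some quantities are finite. No constant will depend on $\epsilon$.

A reduced word is an alternating product of centered elements of the $\cM_j$. Let $P_j$ be the projection of $L^2(\cM)$ onto the closed span of the reduced words whose first letter is in $\cM_j$. The $P_j$ are mutually orthogonal. Put $\Theta_j=1-P_j$. Elements of $\cM$ act by left multiplication.

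Multiplication identifies $L^2(\cM_j)\otimes\mathrm{ran}\,\Theta_j$ with $L^2(\cM)$. For $f\in\cM_j$, it identifies $\Theta_jf$ with $\tau(f\,\cdot)\otimes\id$. Hence
\begin{equation}\label{bessel}
\Theta_jf\Theta_j=\tau(f)\Theta_j,\qquad\|\Theta_jf\|\le\|f\|_2,\qquad
\sum_{|v|\le K}\|\Theta_jU_v(X_j)g\|^2\le(1+\beta^K)\|g\|^2 .
\end{equation}
The last inequality, for $j\ge1$, is Bessel's: the Gram matrix of these $U_v(X_j)$ has norm at most $1+\beta^K$.

For $j=0$ we have $L^2(\cM_0)=\mathcal F$. Define bounded operators on $L^2(\cM)$ by
\[
L_i=\ell_i^*\otimes\id,\qquad D_i=\epsilon^{-1}L_i,\qquad E_{j,i}=\sum_{i'}(T_j)_{i'i}D_{i'} .
\]
Then $\tau(s_ig)=\tau(L_ig)$, and $D_i\Theta_j=D_i$ for $j\ge1$. On the algebraic free product of $\mathbb C\langle S\rangle,\cM_1,\dots,\cM_N$, we have $L_i=(\tau\otimes\id)\partial_{s_i}$. Here $\partial_{s_i}$ is the difference quotient that vanishes on $\cM_1,\dots,\cM_N$. Indeed, apply \eqref{prod} to a reduced word: the trace kills every term whose left leg is a nonempty reduced word. Thus, for a monomial $p$ and $b$ in the algebra generated by $\cM_1,\dots,\cM_N$,
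\begin{equation}\label{Dform}
D_i\big(b\,p(Y)\big)=\sum_{p=p't_ip''}\tau\big(b\,p'(Y)\big)\,p''(Y).
\end{equation}

From now on $j,l\in\{1,\dots,N\}$. Let $\cP_d$ be the space of polynomials in $Y$ of degree at most $d$, and let $\cV_{j,d}=\mathrm{span}(\cM_j\cP_d)$. Note that $\cP_d\subset\cV_{j,d}$ for every $j$. By \eqref{Dform}, $D_i$ maps $\cV_{j,d+1}$ into $\cP_d$ and vanishes on $\cV_{j,0}$.

\begin{lemma}\label{commut}
Let $l\ne j$, $h\in\cV_{j,d}$ and $f\in\cM_l$. Then
\begin{equation}\label{comm}
\Theta_lfh=\tau(f)h+\sum_i(E_{l,i}x_{l,i}-x_{l,i}E_{l,i})fh .
\end{equation}
In particular, $\Theta_lfh\in\cV_{l,d}$ if $\tau(f)=0$ or $h\in\cP_d$.
\end{lemma}
\begin{proof}
Let $\nabla$ be the derivation of the algebraic free product that sends $b\in\cM_l$ to $b\otimes1-1\otimes b$ and vanishes on the other factors. The same inspection of reduced words gives $(\tau\otimes\id)\nabla=-P_l$. For $h=b\,p(Y)$, with $b\in\cM_j$ and $p$ a monomial,
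\[
\nabla(fh)=f\otimes h-1\otimes fh+\sum_{i,i'}(T_l)_{i'i}\sum_{p=p't_{i'}p''}
\big(fbp'x_{l,i}\otimes p''-fbp'\otimes x_{l,i}p''\big),
\]
where $p'$ and $p''$ are evaluated at $Y$. Apply $\tau\otimes\id$, and use traciality and \eqref{Dform}.
\end{proof}

For $w=i_1\cdots i_k$, put $D_w=D_{i_k}\cdots D_{i_1}$ and define $E_{j,w}$ in the same way. Write $|D^kg|^2=\sum_{|w|=k}\|D_wg\|^2$. For every $j$ and $g$,
\begin{equation}\label{coerc}
\sum_{l\ne j}\sum_i\|\Theta_lE_{l,i}g\|^2\ge\kappa|Dg|^2 .
\end{equation}
To see this, note that the left side is the quadratic form of $\sum_{l\ne j}T_lT_l^{\tr}\otimes\Theta_l$ at $(D_ig)_i$. On the range of $P_l$, $l\neq j$, this operator is $I_n-T_jT_j^{\tr}-T_lT_l^{\tr}$. On the complement of these ranges it is $I_n-T_jT_j^{\tr}$. So \eqref{pair} applies.

\subsection{Two estimates}

Set
\[
Q_j=\sum_iE_{j,i}^2,\qquad\Lambda_j=\sum_iE_{j,i}x_{j,i}-Q_j,\qquad
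\pi_j(p)=\sum_{w\ne\emptyset}\|\Theta_jE_{j,w}p\|^2 .
\]
The operator $\Lambda_j$ measures the failure of $X_j$ to be semicircular. It maps $\cP_{d+1}$ into $\cP_d$. All sums over words are finite on $\cP_d$. Put $\eta=\kappa(\gamma^2-1)/N$.

\begin{lemma}\label{growth}
Suppose that $\pi_j(p)\le\|P_jp\|^2+\eta\|p\|^2$ for all $j$ and $p\in\cP_d$. Then $|D^kp|\le\kappa^{-1/2}\gamma^k\|p\|$ for all $p\in\cP_d$ and $k\ge0$.
\end{lemma}
\begin{proof}
Let $F=\sum_j\pi_j$. For $g\in\cP_d$, we have $F(g)\le(1+N\eta)\|g\|^2\le\gamma^2\|g\|^2$, and
\[
\|\Theta_jg\|^2+\pi_j(g)\ge\sum_{l\ne j}\|P_lg\|^2+\pi_j(g)\ge F(g)-N\eta\|g\|^2 .
\]
Since $\sum_jT_jT_j^{\tr}=I_n$, every Hermitian quadratic form $G$ satisfies $\sum_{j,i}G(E_{j,i}p)=\sum_iG(D_ip)$. Separating the first letter of $w$ in $\pi_j$, we get
\[
F(p)=\sum_{j,i}\Big(\|\Theta_jE_{j,i}p\|^2+\pi_j(E_{j,i}p)\Big)\ge\sum_iF(D_ip)-N\eta|Dp|^2 .
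\]
Also $F(p)\ge\kappa|Dp|^2$ by \eqref{coerc}. Hence $\sum_iF(D_ip)\le\gamma^2F(p)$. For $k\ge1$, it follows that
$\kappa|D^kp|^2\le\sum_{|w|=k-1}F(D_wp)\le\gamma^{2k}\|p\|^2$.
\end{proof}

When a single summand is considered, we drop its index, and $f\in\PP$ acts as $f(X_j)$. We have $E_i=a_iD'_i$, where $D'=O_j^{\tr}D$. Thus $E_w=a_wD'_w$ and $\sum_{|w|=k}\|D'_wg\|^2=|D^kg|^2$. Define
\[
\widehat f=\sum_w\sigma(fU_w)E_w,\qquad\text{so that}\qquad\widehat{U_v}=E_{v^*}.
\]
Let $\lambda_d$ be the largest of the norms of the $\Lambda_j$ on $\cP_d$.

\begin{lemma}\label{approx}
Suppose that
\begin{equation}\label{gr}
|D^kp|\le2\kappa^{-1}\gamma^k\|p\|\qquad(p\in\cP_d,\ k\ge0).
\end{equation}
Let $p\in\cP_d$, $r\ge0$ and $\deg f\le K-r$. Then $\|\widehat fp\|\le C\|f\|_\sigma\|p\|$, and
\begin{gather}
\Theta fp=\Theta\widehat fp-\sum_{|w|\le r}\Theta fU_w\Lambda E_wp+O\big(\beta^r\|f\|_\sigma\|p\|\big),\label{fine}\\
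\|\Theta fp-\Theta\widehat fp\|\le C(\lambda_d+\beta^r)\|f\|_\sigma\|p\|.\label{crude}
\end{gather}
\end{lemma}
\begin{proof}
Normalize $\|f\|_\sigma=\|p\|=1$. By \eqref{gr},
\begin{equation}\label{tail}
\sum_{|w|\ge k}\|E_wp\|^2\le C\beta^{2k}.
\end{equation}
Since $\sum_w|\sigma(fU_w)|^2=1$, the bound on $\widehat fp$ follows. Next, we claim that
\begin{equation}\label{expand}
p=\sum_{|w|\le r}U_w(\Theta-\Lambda)E_wp+\sum_{|w|=r+1}U_wE_wp-\sum_{|w|=r}U_wQE_wp .
\end{equation}
For $r=0$ this is \eqref{comm} with $f=1$. To pass from $r$ to $r+1$, apply the case $r=0$ to each $E_wp$ with $|w|=r+1$. Then expand $U_wx_i$ by \eqref{prod}. The contraction terms cancel the last sum in \eqref{expand}.

Apply $\Theta f$ to \eqref{expand}. By \eqref{bessel}, the terms containing $\Theta E_wp$ give
\[
\sum_{|w|\le r}\tau\big((fU_w)(X)\big)\,\Theta E_wp .
\]
These coefficients differ from the $\sigma(fU_w)$ by at most $\beta^K$ in $\ell^2$ norm. By \eqref{tail}, the sum is $\Theta\widehat fp+O(\beta^r)$.

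For $k\le r+1$ and arbitrary vectors $g_w$, Lemma \ref{haag}, \eqref{bessel} and $\Delta_K(X)\le1$ give
\[
\Big\|\sum_{|w|=k}a_w\Theta fU_wg_w\Big\|\le2(k+1)\rho^k\Big(\sum_{|w|=k}\|g_w\|^2\Big)^{1/2}.
\]
Take $g_w=D'_wp$, and then $g_w=QD'_wp$, noting that $\|Qg\|\le|D^2g|$. Since $\gamma\rho<\beta$, the last two sums of \eqref{expand} contribute $O(\beta^r)$. This proves \eqref{fine}. Taking $g_w=\Lambda D'_wp$ and summing over $k$ gives \eqref{crude}.
\end{proof}

\subsection{Induction on the degree}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $R_d$ be the best constant in $|Dh|\le R_d\|h\|$ for $h\in\bigcup_j\cV_{j,d}$. It is finite, since $R_d\le1/\epsilon$. Put $\delta=2C_1\beta^K$, where $C_1\ge1$ will be fixed in Step 2. The constants $C$ below do not depend on $C_1$.

We show that, for $K$ large independently of $d$ and $\epsilon$, the following hold for all $d$:
\[
\text{(a) }R_d\le2\kappa^{-1/2};\qquad\text{(b) }\lambda_d\le\delta;\qquad
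\text{(c) }\pi_j(p)\le\|P_jp\|^2+\eta\|p\|^2\ \text{ for all $j$ and }p\in\cP_d.
\]
For $d=0$ the left sides vanish. Assume the three statements at degree $d$. By Lemma \ref{growth}, Lemma \ref{approx} applies on $\cP_d$.

\medskip\noindent\emph{Step 1: proof of (a) at degree $d+1$.}
Write $R=R_{d+1}$, and let $h\in\cV_{j,d+1}$ be a unit vector. Fix $l\ne j$ and drop the index $l$. By \eqref{comm},
\begin{equation}\label{Ph}
Ph=\sum_ix_ig_i-g_0,\qquad g_i=E_ih,\quad g_0=\sum_iE_ix_ih .
\end{equation}
These vectors lie in $\cP_d$ by \eqref{Dform}, and their norms are $O(R)$. For $g_0$, write
\[
E_ix_ih=\tau(x_i)E_ih+E_i\Theta(x_i-\tau(x_i))h,
\]
and observe that $\Theta(x_i-\tau(x_i))h$ lies in $\cV_{l,d+1}$ and has norm at most $2$.

Put $u=\sum_iE_ig_i-g_0\in\cP_d$. Apply $\Theta$ to \eqref{Ph}. Since $\Theta P=0$ and $\widehat{t_i}=E_i$, estimate \eqref{crude} gives $\|\Theta u\|\le C\delta R$. As $\Theta u\in\cV_{l,d}$, statement (a) at degree $d$ gives
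\[
|Du|=|D\Theta u|\le C\delta R .
\]
Now apply $\Theta x_i$ to \eqref{Ph}. Since $\widehat{t_it_{i'}}=\mathbf 1_{i=i'}+E_iE_{i'}$, estimate \eqref{crude} yields
\[
\Theta x_iPh=\Theta(g_i+E_iu)+O(\delta R)=\Theta E_ih+O(\delta R).
\]
By \eqref{bessel}, $\sum_i\|\Theta x_iPh\|^2\le2\|Ph\|^2$. Sum over $l\ne j$, use \eqref{coerc}, and take the supremum over $j$ and $h$. We obtain $\sqrt\kappa\,R\le\sqrt2+C\delta R$. As $R$ is finite, this proves (a) when $K$ is large.

It follows that $|D^kp|\le\kappa^{-1/2}\gamma^{k-1}|Dp|\le2\kappa^{-1}\gamma^k\|p\|$ for $p\in\cP_{d+1}$ and $k\ge1$. So Lemma \ref{approx} also applies on $\cP_{d+1}$.

\medskip\noindent\emph{Step 2: proof of (b) at degree $d+1$.}
Fix $j$ and drop it from the notation. Write $\lambda=\lambda_{d+1}$, and let $p\in\cP_{d+1}$ be a unit vector. By \eqref{fine},
\[
\Theta x_ip=\Theta E_ip-\sum_{|w|<K}a_w\Theta x_iU_w\Lambda D'_wp+O(\beta^K).
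\]
The vectors $\Lambda D'_wp$ lie in $\cP_d$, where (b) is already known. Also $\|t_iU_w\|_\sigma\le\sqrt2$. By \eqref{crude} and the Cauchy--Schwarz inequality, replacing $x_iU_w$ by $\widehat{t_iU_w}$ in the sum costs at most
\[
C\sum_{k<K}(\delta+\beta^{K-k-1})(\gamma\rho)^k\lambda\le C\delta\lambda .
\]
Extending the new sum to all words costs at most $C\sum_{k\ge K}(\gamma\rho)^k\lambda\le C\delta\lambda$. Thus
\[
h_i:=\Theta\Big(x_ip-E_ip+\sum_w\widehat{t_iU_w}\,\Lambda E_wp\Big)=O(\beta^K+\delta\lambda).
\]
By Lemma \ref{commut}, $h_i\in\cV_{j,d+1}$. Step 1 therefore gives the same bound for $\sum_iE_ih_i$.

We compute this vector. By \eqref{prod},
\[
\sum_iE_i\,\widehat{t_iU_w}=QE_{w^*}+\mathbf 1_{w\ne\emptyset}E_{w^*}.
\]
Using $E_i\Theta=E_i$ and the definition of $\Lambda$, we find
\[
\sum_iE_ih_i=(1+Q)\Gamma p,\qquad\text{where}\qquad\Gamma=\sum_wE_{w^*}\Lambda E_w .
\]
On $\cP_{d+1}$ we have $\|Q^kg\|\le\rho^{2k}|D^{2k}g|\le C\beta^{2k}\|g\|$. So $1+Q$ has an inverse of norm at most $C$ there, and $\Gamma$ has norm $O(\beta^K+\delta\lambda)$. Finally, $\Lambda=\Gamma-\sum_iE_i\Gamma E_i$. Taking the maximum over $j$ gives
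\[
\lambda\le C(\beta^K+\delta\lambda).
\]
Let $C_1$ be the larger of $1$ and this constant $C$. When $K$ is so large that $C_1\delta\le\frac12$, we obtain $\lambda\le2C_1\beta^K=\delta$.

\medskip\noindent\emph{Step 3: proof of (c) at degree $d+1$.}
Let $p\in\cP_{d+1}$ be a unit vector. By \eqref{tail}, there is an integer $r_0$, independent of $K$, $d$ and $\epsilon$, such that $\sum_{|w|>r_0}\|E_wp\|^2\le\eta/2$. For $|v|\le r_0$, Step 2 and \eqref{crude} give
\[
\Theta E_{v^*}p=\Theta U_vp+O(\delta+\beta^{K-r_0}).
\]
For large $K$, \eqref{bessel} then implies $\sum_{|w|\le r_0}\|\Theta E_wp\|^2\le1+\eta/2$. Hence $\|\Theta p\|^2+\pi_j(p)\le1+\eta$, which is (c). The induction is complete.

\medskip\noindent\emph{Conclusion.}
Apply $\tau$ to \eqref{crude} with $f=t_i$. Since $\tau\circ\Theta_j=\tau$, every polynomial $p$ in $Y$ satisfies
\[
\tau(x_{j,i}p)=\tau(E_{j,i}p)+O(\beta^K\|p\|).
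\]
We have $\sum_{j,i}(T_j)_{i'i}E_{j,i}=D_{i'}$ and $\epsilon\tau(s_ip)=\epsilon^2\tau(D_ip)$. By \eqref{Dform}, for every $p\in\PP$,
\[
\big|\tau(y_ip(Y))-(1+\epsilon^2)(\tau\otimes\tau)(\partial_ip(Y))\big|\le C\beta^K\|p(Y)\|_2 .
\]
Let $\epsilon\to0$ with $p$ fixed. Each Stein functional of $\sum_jT_jX_j$ then has norm at most $C\beta^K$, as required.
\end{proof}

\section{The threshold in the free CLT}

\begin{theorem}\label{main}
For any weights $T_1,\dots,T_N$, the following are equivalent.
\begin{enumerate}
\item $W_2(Y^{(m)},S)\to0$ for every approximating sequence.
\item $\|T_j\|_{\HS}\le1$ for every $j$.
\end{enumerate}
If all these inequalities are strict and \eqref{pair} holds, then every approximating sequence also satisfies $\Phi^*(Y^{(m)}|V)\to0$ and $\chi^*(Y^{(m)}|V)\to\chi^*(S|V)$.
\end{theorem}
\begin{proof}
The last assertion follows from Theorem \ref{upper} and \eqref{chain}, by letting $m\to\infty$ and then $K\to\infty$. If (2) fails, apply Theorem \ref{lower} to free copies of the tuples of Lemma \ref{examples}.

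Assume (2). Take $0<\theta<1/n$, and three standard semicircular systems $S_1,S_2,S_3$, free from each other and from the summands. Put
\[
Z^{(m)}=\sqrt{1-\theta}\,Y^{(m)}+\sqrt{\theta/3}\,(S_1+S_2+S_3).
\]
The $N+3$ weights of this sum have Hilbert--Schmidt norm less than one. Any pair of summands omits one of the three semicircular systems, so \eqref{pair} holds with $\kappa=\theta/3$. Hence $W_2(Z^{(m)},S)\to0$. Since $\limsup_m\|Z^{(m)}-Y^{(m)}\|_2\le2\sqrt{n\theta}$, letting $\theta\to0$ proves (1).
\end{proof}

For a tuple $X$ free from $S$, write $X(t)=e^{-t}X+\sqrt{1-e^{-2t}}\,S$ for the Ornstein--Uhlenbeck flow.

\begin{corollary}\label{scalar}
Let $n\ge2$, and let $a_1,\dots,a_N$ be real numbers with $\sum_ja_j^2=1$. Put $\alpha=n\max_ja_j^2$, and let $Y=\sum_ja_jX_j$ for free tuples $X_j$.
\begin{enumerate}
\item Suppose $\sqrt\alpha<\beta<1$. There are $C$ and $k_0$, depending only on $n$, the $a_j$ and $\beta$, such that if the $X_j$ match $k\ge k_0$ moments, then
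\[
W_2(Y,S)^2\le2\big(\chi^*(Y|V)-\chi^*(S|V)\big)\le\Phi^*(Y|V)\le C\beta^k .
\]
\item If $\alpha=1$, the supremum of $W_2(Y,S)$ over all $X_j$ matching $k$ moments tends to zero as $k\to\infty$.
\item If $\alpha>1$, there is $c>0$ such that, for every $k$, some identically distributed $X_j$ matching $k$ moments satisfy
\[
W_2(Y,S)\ge c,\qquad\chi^*(Y|V)-\chi^*(S|V)\ge c^2/2 .
\]
These tuples have free Stein kernels up to order $k$. Their operator norms, and those of their first and second-order conjugate variables, are bounded independently of $k$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (1) is Theorem \ref{upper} with $K=\lfloor k/2\rfloor-1$. Part (2) follows from Theorem \ref{main}.

For (3), fix $t>0$ with $e^{-2t}\alpha>1$. Take free copies of $X^{(m)}(t)$, with $X^{(m)}$ as in Lemma \ref{examples}. These tuples are uniformly bounded and match $m$ moments, so Lemma \ref{exist} applies. Their conjugate variables of order $|w|$ are conditional expectations of $(1-e^{-2t})^{-|w|/2}U_w(S)$; see \cite[Section 3]{V5} and \cite[Section 8.1]{Di}. Regard $Y$ as a sum of $2N$ free terms. One of them is amenable and has total variance $e^{-2t}\alpha>1$. Theorem \ref{lower} and \eqref{chain} give the claim, on taking $m\ge k$ large enough.
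\end{proof}

\section{Higher-order Stein discrepancies}\label{stein}

Under a regularity assumption, Lemma 4 of \cite{Di} bounds $\Phi^*(X(t)|V)$ by $e^{-2t}(e^{2t}-1)^{-k}\Sigma_k^*(X|V)^2$. This becomes an identity, valid for all tuples, if kernels of different orders are used together.

\begin{definition}
For $b>0$, let $\Sigma^*_{(b)}(X|V)^2$ be the infimum of $\sum_{k\ge0}b^{-k}\|A_k\|_2^2$ over all sequences $A_k\in\mathcal H_k^n$ such that
\[
\cS_{X,i}(p)=\sum_{k\ge0}\langle\partial^kp(X),A_{k,i}\rangle\qquad(p\in\PP,\ 1\le i\le n).
\]
\end{definition}
Using a single order gives $\Sigma_k^*(X|V)^2\ge b^k\,\Sigma^*_{(b)}(X|V)^2$. The cumulant expansions of \cite{OAI,J} correspond to scalar kernels $A_k$.

\begin{proposition}\label{identity}
For every tuple $X$ and $t>0$, with $b=e^{2t}-1$,
\[
\Phi^*(X(t)|V)=e^{-2t}\,\Sigma^*_{(b)}(X|V)^2 .
\]
\end{proposition}
\begin{proof}
Put $a=e^{-t}$ and $Y=X(t)$. Let $\tau_Y$ be the law of $Y$, and $\mathbb E$ the conditional expectation onto $W^*(X)$. Define a linear map $\mathsf E:\PP\to\PP$ by
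\[
\mathsf E1=1,\qquad\mathsf E(t_ip)=at_i\,\mathsf Ep+(1-a^2)(\tau_Y\otimes\mathsf E)\partial_ip .
\]
It is triangular with nonzero diagonal, hence bijective. Since $\mathbb E(s_ig)=(\tau\otimes\mathbb E)\partial_{s_i}g$, we have $(\mathsf Ep)(X)=\mathbb E(p(Y))$. Induction on the degree and coassociativity give $\partial_i\mathsf E=a(\mathsf E\otimes\mathsf E)\partial_i$, which is Voiculescu's coalgebra relation \cite{Vco}. Therefore
\begin{equation}\label{transfer}
\cS_{Y,i}(p)=a\,\tau(x_ip(Y))-a^2(\tau\otimes\tau)(\partial_ip(Y))=a\,\cS_{X,i}(\mathsf Ep).
\end{equation}

Use the operators of Section \ref{ops} for $W^*(S)*W^*(X)$. Here $\sum_iL_i^*L_i=P_0$ and $\mathrm{ran}\,\Theta_1=\mathbb C1\oplus\mathrm{ran}\,P_0$. Let $f$ run over an orthonormal basis of $L^2(W^*(X))$ consisting of polynomials in $X$. For a polynomial $g$ in $X$ and $S$,
\[
\|g\|_2^2=\sum_f\Big(|\tau(f^*g)|^2+\sum_i\|L_if^*g\|_2^2\Big)
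=\|\mathbb Eg\|_2^2+\sum_i\|(\mathbb E\otimes\id)\partial_{s_i}g\|_2^2 .
\]
Iterating in the last leg gives
\[
\|p(Y)\|_2^2=\sum_{k\ge0}(1-a^2)^k\|\mathbb E^{\otimes(k+1)}\partial^kp(Y)\|_2^2
=\sum_{k\ge0}b^k\|\partial^k(\mathsf Ep)(X)\|_2^2 .
\]
By the Riesz theorem, $\Sigma^*_{(b)}(X|V)^2$ is the sum of the squared norms of the $\cS_{X,i}$ for the seminorm $q\mapsto(\sum_kb^k\|\partial^kq(X)\|_2^2)^{1/2}$. The claim now follows from \eqref{transfer}.
\end{proof}

\begin{corollary}\label{growthSigma}
Let $n\ge2$, and let $X^{(m)}$ converge to $S$ in moments.
\begin{enumerate}
\item If $b>n-1$, then $\Sigma^*_{(b)}(X^{(m)}|V)\to0$.
\item If $0<b<n-1$ and the $X^{(m)}$ are amenable, there is $c=c(n,b)>0$ such that, for all large $m$,
\[
\Sigma^*_{(b)}(X^{(m)}|V)^2\ge c,\qquad\text{and}\qquad\Sigma_k^*(X^{(m)}|V)^2\ge c\,b^k\quad\text{for all }k\ge1 .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
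Let $e^{2t}=1+b$. The summand $e^{-t}X^{(m)}$ of $X^{(m)}(t)$ has limiting total variance $n/(1+b)$. In case (1), split the semicircular summand into $n+1$ free pieces of equal variance, and apply Theorem \ref{main}. In case (2), apply Theorem \ref{lower} and \eqref{chain}. Proposition \ref{identity} concludes both cases.
\end{proof}

For the tuples of Lemma \ref{examples}, the discrepancies of order $k\le m$ are finite by Lemma \ref{exist}. When $n\ge3$, they nevertheless grow at least exponentially in $k$, however many moments are matched.

\section{Open Questions}

\begin{enumerate}
\item At the critical value $\max_j\|T_j\|_{\HS}=1$, for instance for $N=n$ equal weights, we obtain convergence only in $W_2$. Do the entropy and the Fisher information converge as well?
\item Can condition \eqref{pair} be removed from Theorem \ref{upper}? What is the best exponential rate in Corollary \ref{scalar}(1)? We have shown that the threshold is sharp, but not the value of $\beta$.
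\item Corollary \ref{growthSigma} shows that $n-1$ is the exact critical value when kernels of all orders are combined. Is it also the exact growth rate for kernels of a single order? That is, for amenable tuples converging to $S$ with exactly matching moments as in Lemma \ref{examples}, does $\limsup_m\Sigma_k^*(X^{(m)}|V)^{2/k}$ tend to $n-1$ as $k\to\infty$?
\end{enumerate}

\end{document}
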